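# The Null Space and Exact Rank of Nonlinear Neural Network Hessian Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank of the loss Hessian counts the directions in which the gradient of a neural network can change. Existing formulas for it rely on linear activations. We determine it for nonlinear networks. First, we show that at almost every parameter, a null vector of the Hessian changes no pre-activation on the training set. This holds for every dataset, for a broad class of smooth activations, and for dense, convolutional and residual layers. We then prove an exact rank formula for fully connected tanh, sigmoid, softplus, SiLU and GELU networks on generic inputs, for all depths, widths, output dimensions and sample sizes. The formula is an upper bound for every other activation. As a consequence, the Hessian is invertible once the number of samples exceeds the layer widths, however many parameters the network has.

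## 1 Introduction

The Hessian governs second-order optimization, pruning and most notions of flatness, and it has long been observed to be highly degenerate [3]. It is therefore natural to ask how degenerate it is, and which features of the network are responsible.

Singh, Bachmann and Hofmann [1] addressed this for linear activations. They proved upper bounds on the rank and found an exact formula by experiment. In that formula, the rank deficiency equals the parameter count of a smaller network, obtained by subtracting the least width from all widths. They regarded the nonlinear case as apparently intractable, because the data then enter every layer through the activations. Their nonlinear theorem is an upper bound on the Gauss–Newton term for one hidden layer.

*Our main result identifies the null space of the full Hessian of deep nonlinear networks and gives its dimension exactly.* The smaller network of [1] reappears, with the sample size in place of the least width. There is also a further source of deficiency, which arises when a wide layer follows a narrow one.

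**Contributions.**

- Section 4.2: For arbitrary data and general layered architectures, we confine the null space to directions that change no pre-activation. This determines the rank within a factor of two.
- Sections 4.3 and 4.4: For fully connected networks, we prove exact formulas for the functional Hessian and the loss Hessian. We also prove the block-column independence that [1] observed numerically.
- Section 5: The formula for the loss Hessian holds along gradient flow, except at isolated times.
- Section 6: One large image makes the Hessian of a convolutional network nearly invertible. For fully connected networks, no activation or loss can exceed our formula.

**Related work.** The bounds of [1] were extended to linear convolutional networks in [2]. For nonlinear networks, Jacot et al. [4] bound the rank of the functional Hessian by twice the product of the numbers of samples, outputs and hidden neurons. Kühn and Rosenow [5] explain the small eigenvalues of ReLU networks through weakly broken symmetries of linear networks.

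The lower bounds we know for nonlinear networks concern the network Jacobian. Madden and Thrampoulidis [6] compute its generic rank with respect to the first layer of a shallow network, and Madden [7] gives lower bounds in depth. Grohs and Trödler [8] show that, for tanh networks with $p$ parameters, $2p+1$ generic samples make it injective at every regular parameter. These results describe the Hessian when the residual vanishes. Elsewhere, the Hessian can have much larger rank than the Jacobian.

## 2 Setup and Formalism

**General notation.** We write $\circ$ for the entrywise product, $x_+=\max(x,0)$, and $\hat A$ for the matrix $A$ with a row of ones appended. A property holds *generically* if it holds outside the zero set of a nonzero real-analytic function of the stated variables. It then holds almost surely under any distribution with a density. An analytic matrix-valued function has its maximal rank generically.

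**Fully connected networks.** The widths are $d=M_0,M_1,\dots,M_L=K$, with $L\ge2$. For inputs $X\in\mathbb R^{d\times N}$, put
$$A^0=X,\qquad Z^l=W^lA^{l-1}+b^l\mathbf 1^\top,\qquad A^l=\sigma(Z^l)\quad(l<L).$$
The output is $Z^L$. The parameters are $\theta^l=(W^l,b^l)$, and their total number is $p$.

**Layered networks.** More generally, a *site* is a neuron evaluated on one sample, at one spatial position if there are several. Collect the pre-activations of all sites of layer $l$ in a vector $z^l$. A *layered network* has
$$z^l=U^l\theta^l,\qquad a^l=\sigma(z^l)\quad(l<L),$$
where the entries of the *design matrix* $U^l$ are affine functions of the inputs and of $a^1,\dots,a^{l-1}$. For a dense layer, $U^l=I_{M_l}\otimes(\hat A^{l-1})^\top$. For a convolution, patches take the place of the columns of $A^{l-1}$.

**Losses.** Let $\mathcal L(\theta)=\sum_{j=1}^N\ell(z^L_j,y_j)$, where $z_j^L\in\mathbb R^K$ is the output on sample $j$. The loss $\ell$ is either the squared loss $\frac12\|z-y\|^2$ or the cross-entropy $\log\sum_{c=0}^Ke^{z_c}-z_y$, with $z_0=0$ and $y\in\{0,\dots,K\}$. A dense output layer with $K+1$ free logits gives the same Hessian rank, since only differences of logits enter the loss.

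Following [1], we split $H_{\mathcal L}=\nabla^2\mathcal L$ into the outer-product (Gauss–Newton) Hessian $H_o$ and the functional Hessian $H_f=H_{\mathcal L}-H_o$.

**Backpropagation.** For a fully connected network, let $D^l=\sigma'(Z^l)$ and $G^l=\partial\mathcal L/\partial Z^l$. Thus $G^l=D^l\circ(W^{l+1\top}G^{l+1})$. A parameter direction $v$ has components $v^l=(V^l,c^l)$. Dots denote derivatives along $v$, so that $\dot A^0=0$ and
$$\dot Z^l=v^l\hat A^{l-1}+W^l\dot A^{l-1},\qquad \dot A^l=D^l\circ\dot Z^l.\tag{1}$$

## 3 Hessian Maps of Nonlinear DNNs

### 3.1 Hessian structure

Let $\Lambda_j$ be the Hessian of $\ell$ at sample $j$, and let $E^l=\sigma''(Z^l)\circ(W^{l+1\top}G^{l+1})$. For a fully connected network,
$$v^\top H_{\mathcal L}v=\sum_j\langle\dot z^L_j,\Lambda_j\dot z^L_j\rangle+\sum_{l<L}\langle E^l,\dot Z^l\circ\dot Z^l\rangle+2\sum_{l<L}\langle G^{l+1},V^{l+1}\dot A^l\rangle.\tag{2}$$
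The first sum is the quadratic form of $H_o$. The other two form that of $H_f$.

### 3.2 Silent directions

In a layered network, call $v$ *silent* if $U^lv^l=0$ for all $l$. The silent directions form a subspace $\mathcal S$ of codimension
$$R=\sum_{l=1}^L\operatorname{rk}U^l.$$
All pre-activations are constant on $\theta+\mathcal S$, so the Hessian form vanishes on $\mathcal S$. A silent direction need not be a null vector, because it can still alter the backward pass.

**Lemma 1.** *Let the quadratic form of a symmetric matrix $H$ vanish on a subspace $\mathcal S$, and let $\rho=\dim H\mathcal S$. Then $\rho\le\operatorname{codim}\mathcal S$ and*
$$\operatorname{rk}H\le\operatorname{codim}\mathcal S+\rho,$$
*with equality if and only if $\ker H\subseteq\mathcal S$. Moreover, $H$ has at least $\rho$ positive and $\rho$ negative eigenvalues.*

We therefore have two tasks: to exclude null vectors that are not silent, and to compute $\rho$.

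## 4 Main result: The exact Hessian rank

**Preliminaries.** We make two assumptions. All proofs are in the Supplementary Material.

**Assumption A1.** *The activation $\sigma$ is real analytic and not affine. There are affine functions $\sigma_\pm$ such that $\sigma(z)-\sigma_\pm(z)=O(|z|^{-k})$ as $z\to\pm\infty$, for every $k$.*

Examples are tanh, sigmoid, erf, softplus, SiLU, GELU and Mish. Such a function is never a polynomial.

**Assumption A2.** *For each $l$ there is a vector $\beta^l$ with $U^l\beta^l=\mathbf 1$ identically. For each $l\ge2$ there is a vector $\omega^l$ such that $U^l\omega^l-C_la^{l-1}$ does not involve $a^{l-1}$. Here $C_l$ is a constant nonnegative matrix with no zero row or column.*

In words, layers have biases and consecutive layers are connected. Taking all weights equal to one verifies A2 for dense layers and for convolutions that read every position. It also allows average pooling, concatenated skip connections, and residual layers $h\mapsto h+\sigma(Wh+b)$.

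### 4.1 Analytical tool

We use a classical fact about developable hypersurfaces; see Hartman and Nirenberg [9].

**Lemma 2.** *Let $\varphi$ be real analytic on $\mathbb R^p$, and suppose $\nabla^2\varphi$ attains its maximal rank at $\theta$. If $\nabla^2\varphi(\theta)v=0$, then $\tau\mapsto\varphi(\theta+\tau v)$ is affine on all of $\mathbb R$.*

A null vector can thus be followed to infinity. There, every site whose pre-activation diverges behaves like one of the asymptotes $\sigma_\pm$. This forces the loss at $\theta$ to equal the loss of a network in which those sites have been linearized. There are only finitely many such networks, and each has a different loss function from the original.

### 4.2 Null space of the Hessian

> **Theorem 3.** *Consider a layered network satisfying A1 and A2, with any inputs and any labels. For generic $\theta$, every null vector of $H_{\mathcal L}$ is silent. Consequently*
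> $$R\le\operatorname{rk}H_{\mathcal L}\le2R,$$
> *and $H_{\mathcal L}$ is invertible if every design matrix is injective.*

By comparison, a direction is null for $H_o$ as soon as it leaves the outputs unchanged to first order.

### 4.3 Rank of the outer-product and functional Hessians

We now turn to fully connected networks. Let $r_0=\operatorname{rk}\hat X$ and $t_1=M_1r_0$. For $1\le l<L$, define
$$
\begin{aligned}
r_l&=\min(N,M_l+1),\\
s_l&=\min(N,M_{l+1})\,(M_l+1-r_l),\\
t_{l+1}&=M_{l+1}r_l+\min\big\{t_l,\ \min(M_l,M_{l+1})(N-r_l)\big\}.
\end{aligned}
$$
The number $t_l$ will count the ways in which layer $l$ can be perturbed. The number $s_l$ will count the linear measurements of such a perturbation that silent directions of the next layer provide. Call a hidden layer *wide* if $M_l\ge N$, which is exactly when $s_l>0$.

Call $\sigma$ *standard* if it is tanh, sigmoid, softplus, SiLU or GELU.

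> **Theorem 4.** *For a standard activation, the squared loss and generic $(X,Y,\theta)$, we have $\operatorname{rk}H_o=t_L$ and*
> $$\operatorname{rk}H_f=\sum_{l=1}^{L-1}M_lr_{l-1}+\sum_{l=1}^{L-2}\min(t_l,s_l)+\min\{t_{L-1},\,M_{L-1}\min(N,K)\}.$$

### 4.4 Overall Hessian rank

> **Theorem 5.** *For either loss and any labels,*
> $$\boxed{\ \operatorname{rk}H_{\mathcal L}=\sum_{l=1}^{L}M_lr_{l-1}+\sum_{l=1}^{L-1}\min(t_l,s_l)\ }\tag{3}$$
> *in each of the following cases.*
>
> *(a) The activation is standard and $(X,\theta)$ is generic. The depth, widths and sample size are arbitrary.*
>
> *(b) The activation satisfies A1, the inputs are pairwise distinct, $r_{l-1}=N$ for every wide layer $l$, and $\theta$ is generic.*

Case (b) covers every set of distinct inputs whose size exceeds all hidden widths. It also covers every sample size when $d+1\ge M_1\ge\dots\ge M_{L-1}$ and $\hat X$ has full rank. The second sum in (3) is the number $\rho$ of Lemma 1, so it is a lower bound on the number of negative eigenvalues.

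**Alternative interpretation.** Subtracting (3) from $p$ gives
$$p-\operatorname{rk}H_{\mathcal L}=M_1(d+1-r_0)+\sum_{l=1}^{L-1}(M_l+1-N)_+(M_{l+1}-N)_++\sum_{l=1}^{L-1}(s_l-t_l)_+.$$

The first term comes from input directions that the data do not explore. The second is the analogue of the smaller network of [1], with $N$ subtracted from the widths. The third appears when earlier layers cannot perturb a wide layer in enough ways. For widths $(1,100,100,1)$ and $N=50$, the three terms are $0$, $2550$ and $2350$.

Suppose there are at least two hidden layers, all of width $m$, with $d<m$ and $K\le m$. In case (a), **the Hessian is then invertible if and only if $N\ge m$**, at every depth. Invertibility of $H_o$ requires $N\ge p/K$.

As an illustration, we evaluate (3) for the widths $(64,50,20,20,20,10)$ used in [1]. With biases, $p=5320$.

| $N$ | 1 | 10 | 20 | 40 | $\ge65$ |
|---|---|---|---|---|---|
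| $\operatorname{rk}H_{\mathcal L}$ | 230 | 1940 | 3070 | 4070 | 5320 |

The linear formula of [1] with biases levels off at $2490$.

**Block-column independence.** It was observed in [1], also with nonlinearities, that the ranks of the layerwise block-columns of $H_f$ add up to its rank.

**Corollary 6.** *In Theorem 5, $\ker H_{\mathcal L}$ is the direct sum of its intersections with the individual layers. Hence $\operatorname{rk}H_{\mathcal L}$ is the sum of the ranks of its $L$ block-columns. The same holds for $H_f$ in Theorem 4.*

## 5 Evolution of the rank during training

**Corollary 7.** *Start gradient flow at a generic point as in Theorem 3 or 5. Then the conclusion of that theorem holds at all times, with finitely many exceptions in each bounded interval.*

No balancedness, centering or equality of widths is needed. If the flow converges to zero squared loss, then $H_{\mathcal L}=H_o$ at the limit. A lasting drop in rank can therefore occur only at infinite time.

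## 6 Further results

### 6.1 Convolutional networks

Consider any number of convolutional layers with $C$ channels, $3\times3$ filters, stride one and zero padding. They are followed by global average pooling and a dense output layer. The inputs are $n\times n$ images with at most $C$ channels.

**Corollary 8.** *Assume A1 and $N\lfloor n/3\rfloor^2\ge9C+1$. For generic images and parameters, and any labels,*
$$\dim\ker H_{\mathcal L}\le K(C+1-N)_+.$$

A single large image thus leaves at most $KC$ null directions, whatever the depth. In this regime, the growth like $\sqrt p$ found in [2] does not describe the exact rank.

### 6.2 Other activations and losses

**Proposition 9.** *Consider a fully connected network with any activation, loss, data and parameters. Suppose the activation and loss are $C^2$ near the points where they are evaluated. Then $\operatorname{rk}H_{\mathcal L}$ is at most the right side of (3).*

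This includes ReLU networks away from their kinks.

## 7 Conclusion

**Summary.** At a generic point, every null vector of the Hessian of a smooth network leaves the whole forward pass unchanged. For fully connected networks, the number of such vectors is an explicit function of the widths and the sample size.

**Discussion.** *(i) Exact and numerical rank.* The experiments of [1] show many tiny eigenvalues beyond the linear prediction. For smooth networks with biases, our results determine how many eigenvalues are nonzero. They do not estimate their size.

*(ii) Overparameterization.* The exact rank saturates once $N$ is comparable to the width. This can be far below the interpolation scale $p/K$, so the exact rank at a generic point does not locate that scale.

*(iii) Scope.* Critical points may belong to the exceptional set. Our lower bounds use biases, and they do not cover ReLU, normalization layers or attention.

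---

# Supplementary Material

## S1 The Hessian form

**Derivation of (2).** Differentiating (1) gives $\ddot Z^1=0$ and
$$\ddot Z^{l+1}=2V^{l+1}\dot A^l+W^{l+1}\big(\sigma''(Z^l)\circ\dot Z^l\circ\dot Z^l+D^l\circ\ddot Z^l\big).$$
Therefore
$$\langle G^{l+1},\ddot Z^{l+1}\rangle=2\langle G^{l+1},V^{l+1}\dot A^l\rangle+\langle E^l,\dot Z^l\circ\dot Z^l\rangle+\langle G^l,\ddot Z^l\rangle.$$
Sum over $l$ and use $v^\top H_fv=\langle G^L,\ddot Z^L\rangle$.

**Proof of Lemma 1.** By polarization, $H\mathcal S\subseteq\mathcal S^\perp$. Also $\dim(\mathcal S\cap\ker H)=\dim\mathcal S-\rho$, which gives the rank bound and its equality case.

The image of $\mathcal S$ in $\mathbb R^p/\ker H$ has dimension $\rho$, and the form vanishes on it. It meets both the positive and the negative spectral subspace trivially. Hence each of them has dimension at least $\rho$. ∎

## S2 Tools for the analysis

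### S2.1 Proof of Lemma 2

Near $\theta$, the map $g=\nabla\varphi$ has constant rank. By the constant rank theorem, its local image is a manifold $\mathcal M$, and its local fiber $\mathcal F$ through $\theta$ is a connected manifold. At every $\theta'\in\mathcal F$, symmetry of the Hessian gives
$$T_{\theta'}\mathcal F=\ker\nabla^2\varphi(\theta')=\big(\operatorname{im}\nabla^2\varphi(\theta')\big)^\perp=(T_{g(\theta)}\mathcal M)^\perp.$$
This space does not depend on $\theta'$, so $\mathcal F$ is open in $\theta+\ker\nabla^2\varphi(\theta)$. Thus $g(\theta+\tau v)$ is constant for small $\tau$, and for all $\tau$ by analyticity. ∎

### S2.2 Forward and backward ranks

This subsection concerns fully connected networks satisfying A1. The first lemma is a standard type of statement; compare [6, 10].

**Lemma 10.** *For pairwise distinct inputs and generic $\theta$, $\operatorname{rk}\hat A^l=r_l$ for all $l<L$.*

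*Proof.* Suppose the columns $a_j$ of $A^{l-1}$ are distinct. We claim that the vectors $(\sigma(w^\top a_j+b))_j$ span $\mathbb R^N$ as $(w,b)$ varies.

Let $c$ be orthogonal to all of them, and choose $w$ with distinct $\lambda_j=w^\top a_j$. Differentiating $\sum_jc_j\sigma(\tau\lambda_j+b)=0$ at $\tau=0$ gives $\sigma^{(k)}(b)\sum_jc_j\lambda_j^k=0$ for all $k$ and $b$. Since $\sigma$ is not a polynomial, the Vandermonde determinant gives $c=0$.

It follows that, for generic $\theta^l$, the matrix $\hat A^l$ has full rank and distinct columns. Induction on $l$ finishes the proof. ∎

The columns of an $m\times n$ matrix are in *general position* if any $\min(m,n)$ of them are independent.

**Lemma 11.** *For $2\le k\le L$ and any labels, there are values of $Z^k$ and $\theta^{k+1},\dots,\theta^L$ for which the columns of $G^k$ are in general position.*

*Proof.* Column $j$ of $G^k$ is an analytic function $g_j$ of column $j$ of $Z^k$. It suffices that no $g_j$ has its image in a linear hyperplane. The columns can then be chosen successively outside finitely many proper subspaces.

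For $k=L$, the image is open because $\Lambda_j\succ0$.

For $k<L$, let the first neuron of layer $k+1$ receive $\sum_i\sigma(z_i)$. Connect the first neurons of subsequent layers with weight one, and set all other later parameters to zero. Then
$$g_j(z)=f_j'\Big(\sum_i\sigma(z_i)\Big)\,(\sigma'(z_i))_i,$$
where $f_j$ is a composition of nonconstant analytic functions of one variable. The scalar factor is not identically zero. The functions $\sigma'(z_i)$ are linearly independent because $\sigma'$ is nonconstant. ∎

### S2.3 Balanced families

Call a finite family of vectors *balanced* if some probability distribution on its bases includes every member with the same probability. These families represent the uniformly dense matroids [11]. We use four elementary facts.

- **(B1)** A family is balanced if a transitive permutation group preserves its set of bases. Use the uniform distribution. This covers families in general position.
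- **(B2)** If $(x_i)$ and $(y_j)$ are balanced, so is $(x_i\otimes y_j)$. Use products of independent random bases.
- **(B3)** If the row spaces of two matrices are orthogonal complements, their column bases are complementary sets. So the columns of one are balanced exactly when those of the other are.
- **(B4)** The disjoint union of two balanced families with the same span is balanced. Choose between them with probabilities proportional to their sizes.

**Lemma 12.** *Two balanced families with the same index set $\mathcal E$ and with ranks $k_1,k_2$ have a common independent set of size $\min(k_1,k_2)$.*

*Proof.* By Edmonds' matroid intersection theorem [12], the largest common independent set has size
$$\min_{B\subseteq\mathcal E}\big(\operatorname{rk}_1B+\operatorname{rk}_2(\mathcal E\setminus B)\big).$$
Intersecting $B$ with a random basis shows that $\operatorname{rk}_iB\ge k_i|B|/|\mathcal E|$. ∎

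**Lemma 13.** *(i) For $0\le c<n$, there is a balanced family of $n$ vectors in $\{0,1\}^c$ that spans $\mathbb R^c$.*

*(ii) For $M\ge3$ and $N\ge M+1$, there is $\Gamma\in\{0,1\}^{M\times N}$ such that $\hat\Gamma$ has rank $M+1$ and balanced columns.*

*Proof.* (i) Assume $c\ge1$, and cut $[0,c]$ into $n$ cells of length $c/n<1$. Form a multigraph on $\{0,\dots,c\}$ with one edge per cell. A cell contained in $[k-1,k]$ gives the edge $\{0,k\}$. A cell with $k$ in its interior gives $\{k,k+1\}$.

Draw $\tau$ uniformly from $(0,1)$. For each $k=1,\dots,c$, select the cell containing $k-1+\tau$, and orient its edge away from $k$. Each cell is selected with probability $c/n$, and the selected cells are distinct. A directed cycle would have to use some edge $\{k,k+1\}$ in both directions. Hence the selected edges form a spanning tree.

Fix any linear order $\prec$ on the vertices. Represent an edge with ends $u\prec u'$ by $\delta_{u'}-\delta_u$, in the zero-sum subspace of $\mathbb R^{c+1}$. Spanning trees are bases of this subspace. In the basis of differences of consecutive vertices, every edge has coordinates in $\{0,1\}$.

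(ii) By (B4), we may append copies of the simplex $0,e_1,\dots,e_M$. So assume $N=M+1+c$ with $1\le c\le M$; the case $c=0$ is the simplex itself.

Let $\Gamma$ consist of the simplex and the columns of a 0/1 matrix with rows $b_1,\dots,b_M\in\{0,1\}^c$. Express each extra column as an affine combination of the simplex. Up to signs, the resulting matrix of relations has as its columns the standard basis of $\mathbb R^c$, the vectors $b_i$, and
$$w=\mathbf 1-\sum_ib_i.$$
By (B3) and (B4), it suffices to make $(b_1,\dots,b_M,w)$ balanced and spanning.

If $c=M$, take $b_i=\mathbf 1-e_i$. Then $w=(2-c)\mathbf 1\ne0$, and the family is in general position.

If $c<M$, use the graph of (i) with $n=M+1$, and let the $b_i$ be its first $M$ edges. We choose the order so that $w$ can replace the last edge $\{0,c\}$ in every selected tree that contains it. Deleting that edge splits off a vertex set $S_k=\{k,\dots,c\}$. View $w$ in the zero-sum subspace. The replacement is valid if the sum $w(S_k)$ of its entries over $S_k$ is nonzero for every $k\ge1$.

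Let $n_k$ count those of the first $M$ edges that have exactly one end in $S_k$. The cell just to the right of $k-1$ is not the last cell, and it gives $\{0,k\}$ or $\{k-1,k\}$. There is at most one edge $\{k,k+1\}$. Hence $n_1\ge\dots\ge n_c\ge1$. Also $n_1\ge M-(c-1)\ge2$.

Let $j$ be the largest index with $n_j\ge2$. Order the vertices naturally, except that $j$ is moved to the end. The vector $\mathbf 1$ then corresponds to $\delta_j-\delta_0$. For $k\le j$, all $n_k$ crossing edges point into $S_k$, so $w(S_k)=1-n_k\ne0$. For $k>j$ there is one crossing edge, so $w(S_k)=\pm1$. ∎

## S3 Null space of the Hessian

A *modification* $\pi$ assigns to each hidden site $e$ an activation $\sigma_e\in\{\sigma,\sigma_+,\sigma_-\}$. Under cross-entropy it may also delete, for each sample, some incorrect classes from the sum in $\ell$. It is *trivial* if it changes nothing. There are finitely many modifications, and each has an analytic loss $\mathcal L_\pi(\theta)$.

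**Lemma 14.** *For any data and any nontrivial $\pi$, we have $\mathcal L_\pi\not\equiv\mathcal L$.*

*Proof.* If a class is deleted, then $\mathcal L_\pi<\mathcal L$ at $\theta^L=0$. Otherwise, restrict to
$$\theta^1=b_1\beta^1,\qquad\theta^l=b_l\beta^l+w_l\omega^l\quad(l\ge2),$$
with scalars $b_l,w_l$.

At output zero we have $\Lambda_j\mathbf 1=\kappa\mathbf 1$, where $\kappa=1$ for the squared loss and $\kappa=(K+1)^{-2}$ for cross-entropy. So $\partial_{b_L}\partial_{w_L}\mathcal L_\pi$ at $b_L=w_L=0$ equals $\kappa\mathbf 1^\top U^L\omega^L$.

Differentiate this successively in $w_{L-1},\dots,w_2$ at zero, and then in $b_1$. By A2, only the term $C_la^{l-1}$ contributes at each step. The result is
$$\kappa\,\mathbf 1^\top C_L\Sigma_{L-1}C_{L-1}\cdots C_2\Sigma_1\mathbf 1,\qquad\Sigma_l=\operatorname{diag}\big(\sigma_e'(b_l)\big).$$

This is a sum over paths through one site in each layer, weighted by products of entries of the $C_l$. Differentiate once more in each of $b_1,\dots,b_{L-1}$. Since $\sigma_\pm''=0$, we obtain $\kappa\prod_{l<L}\sigma''(b_l)$ times the total weight of the paths that avoid all modified sites.

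Every site lies on a path of positive weight. This total is therefore strictly smaller than for the trivial modification. As $\sigma''\not\equiv0$, the two losses differ. ∎

**Proof of Theorem 3.** Fix $\theta$ at which the Hessian has maximal rank and $\mathcal L_\pi(\theta)\ne\mathcal L(\theta)$ for all nontrivial $\pi$. By Lemma 14, these conditions are generic in $\theta$. They are likewise generic jointly in the inputs and $\theta$.

Let $v$ be a null vector. By Lemma 2, $\mathcal L(\theta+\tau v)$ is affine in $\tau$.

Call a function *negligible* if it is $O(\tau^{-k})$ for every $k$ as $\tau\to+\infty$. We construct $\pi$ layer by layer with the following property: along the line, every pre-activation and activation of the modified network is a polynomial in $\tau$, and differs negligibly from its true counterpart.

Suppose this holds below layer $l$. The entries of $U^l$ are affine in earlier activations, so the property holds for $z^l=U^l(\theta^l+\tau v^l)$. Let $P_e$ be the polynomial at a hidden site $e$ of this layer.

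- If $P_e$ is constant, keep $\sigma$. The property persists because $\sigma$ is locally Lipschitz.
- Otherwise $P_e\to\pm\infty$ at least linearly. Assign $\sigma_\pm$, and the property persists by A1.

For the squared loss, $\mathcal L_\pi(\theta+\tau v)-\mathcal L(\theta+\tau v)$ is a negligible polynomial. It therefore vanishes, in particular at $\tau=0$.

For cross-entropy, the loss along the line is affine and nonnegative, hence constant. Each logit difference $z_c-z_y$ is then bounded above. Its polynomial is thus constant or tends to $-\infty$. Delete the classes of the second kind. Now $\mathcal L_\pi$ is constant along the line, with value $\lim_{\tau\to\infty}\mathcal L(\theta+\tau v)=\mathcal L(\theta)$.

In both cases $\mathcal L_\pi(\theta)=\mathcal L(\theta)$, so $\pi$ is trivial. All hidden pre-activations of the true network are therefore constant along the line, and its outputs are polynomials.

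The outputs are constant too. For the squared loss, a sum of squares of polynomials is affine only if each is constant. For cross-entropy, all logit differences are constant and $z_0=0$.

Thus both $U^l$ and $U^l(\theta^l+\tau v^l)$ are constant, which gives $U^lv^l=0$. The rank bounds follow from Lemma 1. ∎

For the functional Hessian, put $\mathcal S_f=\{v:U^lv^l=0\text{ for all }l<L\}$. The outputs are affine on $\theta+\mathcal S_f$, so the form of $H_f$ vanishes on $\mathcal S_f$.

**Lemma 15.** *For the squared loss and generic $(X,Y,\theta)$, we have $\ker H_f\subseteq\mathcal S_f$.*

*Proof.* Freeze $\Delta=z^L(\theta)-Y$. Then $H_f$ is the Hessian at $\theta$ of $\varphi=\langle\Delta,z^L(\cdot)\rangle$. Generically, $H_f$ has its maximal rank over all $(X,Y,\theta)$. Since $Y$ can produce the residual $\Delta$ at any parameter, $\theta$ is then a point of maximal rank for $\nabla^2\varphi$.

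By Lemma 14, $z^L_\pi\not\equiv z^L$ for nontrivial $\pi$. So generically $\langle\Delta,z^L_\pi(\theta)\rangle\ne\varphi(\theta)$ for all such $\pi$. Apply the squared-loss argument above to $\varphi$. It shows that all hidden pre-activations are constant along any null direction. ∎

## S4 Rank of the forward perturbations

For a fully connected network, let $T_l=\{\dot Z^l:v\in\mathbb R^p\}$. Suppose $\hat A^l$ has full rank. Let $\Pi^l$ be the orthogonal projector onto $\ker\hat A^l$. Let $P^l$ be the orthogonal projector onto the vectors orthogonal to all differences of columns of $A^l$. Their ranks are $N-r_l$ and $M_l+1-r_l$.

We need three linear maps on $\mathbb R^{M_l\times N}$.

| Map $\Phi(B)$ | Used when | Upper bound $k$ on its rank |
|---|---|---|
| $W^{l+1}B\,\Pi^l$ | $N>M_l+1$ | $\min(M_l,M_{l+1})(N-r_l)$ |
| $P^lB\,G^{l+1\top}$ | $N\le M_l$ | $s_l$ |
| $B\,G^{L\top}$ | $l=L-1$ | $M_{L-1}\min(N,K)$ |

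**Proposition 16.** *For a standard activation, any labels and generic $(X,\theta)$, each of the first two maps has rank $\min(\dim T_l,k)$ on $D^l\circ T_l$. So does the third, for the squared loss and generic $(X,Y,\theta)$.*

The difficulty is that $A^l$, $D^l$ and $T_l$ all depend on the same weights. We first remove this dependence.

### S4.1 Formal networks

For a standard activation, $\sigma$ and $\sigma'$ are polynomials in $z$ and one or two auxiliary functions $\alpha,\gamma$. The last column lists two choices of auxiliary values at which the polynomial for $\sigma'$ vanishes.

| | $\alpha$ | $\gamma$ | $\sigma$ | $\sigma'$ | Choices 0 and 1 |
|---|---|---|---|---|---|
| tanh | $\tanh z$ | | $\alpha$ | $1-\alpha^2$ | $-1$; $1$ |
| sigmoid | $(1+e^{-z})^{-1}$ | | $\alpha$ | $\alpha(1-\alpha)$ | $0$; $1$ |
| SiLU | $(1+e^{-z})^{-1}$ | | $z\alpha$ | $\alpha(1+z-z\alpha)$ | $0$; $1+1/z$ |
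| softplus | $(1+e^{-z})^{-1}$ | $\log(1+e^z)$ | $\gamma$ | $\alpha$ | $(0,0)$; $(0,1)$ |
| GELU | normal density | normal c.d.f. | $z\gamma$ | $\gamma+z\alpha$ | $(0,0)$; $(-1/z,1)$ |

In the *formal network*, $X$, $\theta$ and the auxiliary values at all hidden sites are independent real variables. For cross-entropy, the probabilities of classes $1,\dots,K$ are further variables, regarded as the auxiliary variables of layer $L$. Then $Z^l,A^l,D^l,G^l$ and the matrix of $v\mapsto\dot Z^l$ are polynomial in the formal variables.

**Lemma 17.** *A nonzero polynomial in the formal variables becomes a nonzero analytic function of $(X,\theta)$ when the auxiliary variables take their true values.*

*Proof.* Induct on the last layer $l$ whose auxiliary variables occur in the polynomial $f$. If none occur, the claim is clear.

Let $n_e$ be integers indexed by the sites of layer $l$, not all zero. Then $\sum_en_eZ^l_e$ and $\sum_en_e(Z^l_e)^2$ are nonzero formal polynomials. Indeed, their coefficients of $W^l_{i1}$ and $(W^l_{i1})^2$ are, respectively,
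$$\sum_jn_{ij}A^{l-1}_{1j}\qquad\text{and}\qquad\sum_jn_{ij}(A^{l-1}_{1j})^2,$$
and each $A^{l-1}_{1j}$ contains a variable absent from the others.

Regard $f$ as a polynomial in the auxiliary variables of layer $l$. By induction, we can choose $(X,\theta)$ outside countably many null sets with two properties. Some coefficient of $f$ is nonzero. The numbers $\lambda_e=Z^l_e$ are linearly independent over $\mathbb Q$, and so are their squares.

Replace $\theta^l$ by $\tau\theta^l$. The coefficients of $f$ become polynomials in $\tau$, not all zero. It remains to show that $\tau$ and the auxiliary functions at the arguments $\lambda_e\tau$ are algebraically independent.

The functions $\alpha(\lambda_e\tau)$, or the class probabilities, generate the same field as equally many exponentials $y_e$. These are $e^{2\lambda_e\tau}$ for tanh, $e^{-\lambda_e^2\tau^2/2}$ for GELU, and $e^{\lambda_e\tau}$ in the other cases. Distinct monomials in the $y_e$ have distinct exponential growth rates. Hence $\tau$ and the $y_e$ are algebraically independent. Put $F=\mathbb C(\tau,(y_e))$.

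For softplus and GELU we have $\gamma'=\alpha$. We use Ostrowski's theorem [14]: in a differential extension of $F$ with the same constants, if elements with derivatives in $F$ are algebraically dependent over $F$, then some nontrivial constant linear combination of them lies in $F$. A dependence among the $\gamma(\lambda_e\tau)$ would thus give
$$\sum_ec_e\lambda_e\alpha(\lambda_e\tau)=g'(\tau),\qquad g\in F,$$
with some $c_{e_0}\ne0$.

For softplus, the left side has a simple pole at $i\pi/\lambda_{e_0}$. The other terms are regular there, since the ratios of the $\lambda_e$ are irrational. But $g$ is meromorphic on $\mathbb C$, so $g'$ has no simple pole.

For GELU, the automorphism of $F$ that doubles $y_{e_0}$ and fixes the other generators commutes with differentiation. Applying it and subtracting shows that $y_{e_0}$ has an antiderivative in $F$. This contradicts Liouville's theorem that $e^{-\tau^2}$ has no elementary antiderivative [15]. ∎

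### S4.2 Proof of Proposition 16

Let $J$ be the matrix of $v\mapsto\dot Z^l$, and write $M=M_l$. We study $\Phi\operatorname{diag}(D^l)J$, where the columns of $\Phi$ and the rows of $J$ are indexed by sites $(i,j)$. The link between such products and matroid intersection is classical [13].

The stated rank is clearly an upper bound. All entries are rational in the formal variables, and regular where $\hat A^l$ has full rank. By Lemma 17, it suffices to find one formal point at which $J$ has its maximal rank and the product has rank $\min(\operatorname{rk}J,k)$.

**Step 1: The rows of $J$ are balanced.** The matrix $J$ depends only on $X$, on $\theta^1,\dots,\theta^l$, and on the auxiliary variables below layer $l$. Choose these so that every minor of $J$ that is not the zero polynomial is nonzero.

Permuting the samples, or the neurons of layer $l$, permutes these variables and the rows and columns of $J$. The set of row bases is therefore invariant under $S_M\times S_N$. By (B1), the rows are balanced.

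Such choices are dense. Taking $W^l$ small and $b^l$ near $\mathbf 1$, we may also make all entries of $Z^l$ as close to $1$ as we wish.

**Step 2: Switch off layer $l$.** Given $\Gamma\in\{0,1\}^{M\times N}$, use choice $\Gamma_{ij}$ from the table at site $(i,j)$. This gives $D^l=0$.

If all entries of $Z^l$ were $1$, we would have $A^l=c_0\mathbf 1\mathbf 1^\top+c_1\Gamma$ with $c_1\ne0$. So, for $Z^l$ close enough to this, independent sets of columns of $\hat\Gamma$ remain independent in $\hat A^l$. The same holds for independent sets of rows of the matrix of column differences $(\Gamma_j-\Gamma_1)_{j\ge2}$. There are finitely many patterns, so one choice in Step 1 works for all of them.

**Step 3: Find a common independent set.** We choose $\Gamma$ and the later variables so that some set $I$ of $\min(\operatorname{rk}J,k)$ sites indexes independent rows of $J$ and independent columns of $\Phi$. By Lemma 12, it suffices that $\Phi$ have rank $k$ and balanced columns. Each $\Phi$ has the form $B\mapsto Q_1BQ_2^\top$. By (B2), we only need to balance the columns of $Q_1$ and $Q_2$.

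*First map, $M\ge3$.* Take $W^{l+1}$ with columns in general position, and take $\Gamma$ from Lemma 13(ii). By (B3), the columns of $\Pi^l$ are balanced.

*First map, $M\le2$.* Take $W^{l+1}$ as before. Temporarily replace the columns of $\Pi^l$ by $N$ vectors in general position in $\mathbb R^{N-M-1}$. Obtain $I$ from Lemma 12, and extend it to a basis $I'$ of the resulting tensor family.

The rank of $W^{l+1}$ is $M$ or $1$. In the first case, $I'$ uses exactly $N-M-1$ samples for each neuron. In the second, it uses $N-M-1$ different samples, once each. By (B3), $I'$ is also a basis for the actual $\Phi$, provided each set of $M+1$ unused samples indexes a basis of $\hat A^l$.

There are at most two such sets. Choose $\Gamma$ so that each is mapped bijectively onto $\{0,e_1,\dots,e_M\}$. This is possible by assigning distinct values on their intersection first.

*Second map.* Let the first column of $\Gamma$ be zero. Fill the remaining $N-1$ columns with the $M$ row vectors of Lemma 13(i). Then $\hat A^l$ has rank $N$, and by (B3) the columns of $P^l$ are balanced.

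As $\hat A^l$ has rank $N$, we can give $Z^{l+1}$ any value by choosing $\theta^{l+1}$. Choose it and the later parameters by Lemma 11, and give the later auxiliary variables their true values. The columns of $G^{l+1}$ are then in general position.

*Third map.* Take any $\Gamma$, and choose $Y$ so that the columns of $G^L=Z^L-Y$ are in general position. One such $Y$ suffices, since the minors are analytic in $(X,Y,\theta)$.

**Step 4: Switch on the sites in $I$.** Perturb $\alpha_e$ slightly for each $e\in I$, so that $D^l_e\ne0$. This leaves $J$ unchanged, and $D^l$ stays zero outside $I$. By continuity, the columns of $\Phi$ indexed by $I$ remain independent.

The product $\Phi\operatorname{diag}(D^l)J$ now consists of a surjection onto $\mathbb R^I$, an invertible diagonal map and an injection. Its rank is $|I|$. ∎

## S5 Proofs of the rank formulas

Suppose all hidden matrices $\hat A^l$ have full rank, which is generic by Lemma 10. Then $\operatorname{codim}\mathcal S=\sum_{l\le L}M_lr_{l-1}$.

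**The dimensions of $T_l$.** Clearly $\dim T_1=t_1$. By (1),
$$T_{l+1}=\{v^{l+1}\hat A^l\}+W^{l+1}(D^l\circ T_l).$$
The first summand is the kernel of right multiplication by $\Pi^l$. Hence
$$\dim T_{l+1}=M_{l+1}r_l+\dim\big(W^{l+1}(D^l\circ T_l)\Pi^l\big).\tag{4}$$
This gives $\dim T_l\le t_l$. For a standard activation, Proposition 16 gives equality generically.

**The value of $\rho$.** Let $u$ be silent, with weight components $\tilde V^l$. For a hidden layer $l$, the component $u^{l+1}$ vanishes unless $l$ is wide. If $l$ is wide, $\tilde V^{l+1}$ can be any matrix with $\tilde V^{l+1}=\tilde V^{l+1}P^l$, and it determines the bias component. Polarizing (2) gives
$$u^\top H_{\mathcal L}v=\sum_{l\text{ wide}}\big\langle\tilde V^{l+1\top},\,P^l\dot A^lG^{l+1\top}\big\rangle,\tag{5}$$
where the dots refer to $v$.

The tuple $(\dot Z^l)_{l\text{ wide}}$ ranges over the whole product of the corresponding spaces $T_l$. Indeed, if $l$ is wide then $\hat A^l$ has rank $N$. So $v^{l+1}$ can give $\dot Z^{l+1}$ any value, whatever happened in earlier layers. By (1), later layers depend on the earlier components of $v$ only through this value. The same reasoning allows us to add $\dot Z^{L-1}$ to the tuple.

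The terms of (5) can therefore be varied independently, and
$$\rho=\sum_{l\text{ wide}}\dim\big(P^l(D^l\circ T_l)G^{l+1\top}\big).\tag{6}$$

**Proof of Theorem 5.** By Theorem 3 and Lemma 1, $\operatorname{rk}H_{\mathcal L}=\operatorname{codim}\mathcal S+\rho$. In case (a), Proposition 16 shows that the terms of (6) equal $\min(t_l,s_l)$.

In case (b), let $l$ be wide. Since $r_{l-1}=N$, we have $T_l=\mathbb R^{M_l\times N}$ and $t_l=M_lN\ge s_l$. Generically $D^l$ has no zero entry, as one sees by varying $b^l$. Since $Z^{l+1}$ can take any value, Lemma 11 shows that generically $\operatorname{rk}G^{l+1}=\min(N,M_{l+1})$. The term in (6) is therefore $s_l$. ∎

**Proof of Theorem 4.** Since $\Lambda_j\succ0$, we have $\operatorname{rk}H_o=\dim T_L=t_L$.

For $H_f$, apply Lemmas 1 and 15 with $\mathcal S_f$, whose codimension is $\sum_{l<L}M_lr_{l-1}$. For $u\in\mathcal S_f$, the pairing $u^\top H_fv$ consists of the terms of (5) with $l\le L-2$, together with
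$$\langle\tilde V^{L\top},\dot A^{L-1}G^{L\top}\rangle,$$
where $\tilde V^L$ is arbitrary. These terms again vary independently. Their ranks are given by the second and third maps of Proposition 16. ∎

**Proof of Corollary 6.** A null vector $u$ is silent, so (5) vanishes for all $v$. Since the terms vary independently, each vanishes separately. Hence every layer component of $u$ is a null vector. Rank–nullity, applied to each block-column, gives the statement about ranks. The argument for $H_f$ is the same, with $\mathcal S_f$ in place of $\mathcal S$. ∎

## S6 Training and further results

**Proof of Corollary 7.** The flow exists for all positive times because the loss is nonnegative. It is analytic in time because the loss is analytic. The exceptional parameters lie in the zero set of an analytic function that is nonzero at the starting point. Along the trajectory, this function has only isolated zeros. ∎

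**Proof of Corollary 8.** By Theorem 3, it suffices to bound $\dim\mathcal S$. By analyticity, we may use a different choice of images and parameters for each design matrix.

Fix a convolutional layer. In all earlier filters, set every entry except the central one to zero. The channel vector at each position is then $\psi(x)$, where $x$ is the pixel at that position and $\psi$ is a fully connected network. By Lemma 10, we can make the image of $\psi$ span the channel space affinely. For the first layer, $\psi$ is the identity.

The possible $3\times3$ patches then span the patch space affinely. Disjoint patches can be chosen independently, and there are at least $9C+1$ of them. So the design matrix can be made injective.

For the output layer, take constant images. Lemma 10 shows that the pooled features, with a row of ones appended, can have rank $\min(N,C+1)$. Thus generically $\dim\mathcal S=K(C+1-N)_+$. ∎

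**Proof of Proposition 9.** Fix $X$, and regard $W^l,A^l,D^l,E^l,G^l,\Lambda_j$ in (1) and (2) as independent variables. The resulting symmetric matrix is polynomial in them. It therefore attains its maximal rank at some point where all hidden $\hat A^l$ have full rank.

At that point the form vanishes on $\mathcal S$. Equations (4)–(6) also hold there, since their derivation used only (1) and (2). They give $\rho\le\sum_l\min(t_l,s_l)$, and Lemma 1 completes the proof. ∎
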